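# A Short Proof of the Censor–Elfving Convergence Theorem, with a Corrected Step-Size Condition

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A short, self-contained proof is given that the Richardson-type method of Censor and Elfving solves a consistent system of linear inequalities whenever its normalized steps $\lambda_k\in(0,2)$ satisfy $\sum\lambda_k(2-\lambda_k)=\infty$. The original statement omits this condition, and it is false for every step sequence that violates it. The same method of proof handles their Cimmino-like algorithm, provided that no half space is repeated.

## 1. INTRODUCTION

Censor and Elfving [3] proposed two iterative methods for a consistent system of linear inequalities. One, modeled on Cimmino's method for equations [4], moves to a centroid of reflections. The other takes a Richardson step on the violated inequalities, weighted by a positive definite matrix $M$ with nonnegative entries. Their main result [3, Theorem 2] asserts that the second method converges to a solution.

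Our first aim is to simplify the proof of that theorem. We use one continuous function that vanishes exactly on the solution set, and we minimize it over the closure of the set of iterates. The minimizer is then seen at once to be both a solution and the limit. The only tools needed are the Cauchy–Schwarz inequality, the Rayleigh bound for a symmetric matrix, and the existence of a minimum on a compact set.

The theorem as printed needs a correction, because it lets the steps approach the ends of their interval too quickly. We prove it for exactly those sequences of normalized steps for which it is true.

Our second aim is to obtain the convergence of the Cimmino-like method in the same way. A short geometric argument replaces the eigenvalue analysis in Section 5 and the Appendix of [3]. Here we assume that the half spaces are distinct, since otherwise the method can cycle.

For diagonal $M$ the Richardson step is a relaxed average of projections. That case is well understood; see De Pierro and Iusem [5] and Bauschke and Borwein [2]. A brief recent derivation of its basic estimate, for equal weights, is in [1, Section 4.2]. For general $M$ the iteration can be discontinuous, and the only earlier proof we know is that of [3]. A comparison with it, and credit for the ideas we reuse, follow the proof in Section 4.

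## 2. THE CENTROID ALGORITHM

Let $A$ be a real $p\times n$ matrix with rows $a_i^T$, $i\in\mathcal P\triangleq\{1,\dots,p\}$, and let $b\in\mathbb R^p$. The problem is to find a point of

$$L\triangleq\{x\in\mathbb R^n\mid Ax\leqslant b\}. \tag{1}$$

As in [3], *it is always assumed that $L\neq\varnothing$.* Norms and inner products are Euclidean. Vector inequalities and the positive part $v_+$ are taken componentwise. Put $L_i\triangleq\{x\mid\langle a_i,x\rangle\leqslant b_i\}$, and for an iterate $x^k$ put

$$I_k\triangleq\{i\in\mathcal P\mid x^k\notin L_i\}.$$

Both algorithms stop when $I_k=\varnothing$, that is, at a solution. Only infinite sequences of iterates need further study.

For the first algorithm let $p\geqslant2$ and $a_i\ne0$ for all $i$, and fix masses $m_i>0$ with sum 1. The continuous map

$$R_i(x)\triangleq x-2\,\frac{(\langle a_i,x\rangle-b_i)_+}{\|a_i\|^2}\,a_i$$

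fixes the points of $L_i$ and reflects all other points in its boundary.

ALGORITHM 1. Choose any $x^0\in\mathbb R^n$. While $I_k\neq\varnothing$, let $J_k\triangleq I_k$ if $|I_k|\geqslant2$ and $J_k\triangleq\mathcal P$ if $|I_k|=1$, and set

$$x^{k+1}=\frac1{\mu_k}\sum_{i\in J_k}m_iR_i(x^k),\qquad \mu_k\triangleq\sum_{i\in J_k}m_i. \tag{2}$$

This is Algorithm 1 of [3], written as a centroid.

THEOREM 1. *If $L\ne\varnothing$ and the half spaces $L_1,\dots,L_p$ are distinct, then every infinite sequence produced by Algorithm 1 converges to a point of $L$.*

Distinctness is not assumed in [3], but it cannot simply be dropped. On the real line, list each of $x\leqslant0$ and $-x\leqslant0$ twice. Starting from $x^0=1$, the algorithm gives $x^k=(-1)^k$. Repetitions can, of course, be deleted beforehand without changing $L$.

## 3. THE RICHARDSON-TYPE ALGORITHM

Let $M$ be a symmetric positive definite $p\times p$ matrix with nonnegative entries. Let $D^k$ be the diagonal matrix whose $i$th diagonal entry is 1 for $i\in I_k$ and 0 otherwise. With $\rho$ denoting the spectral radius, put

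$$M^k\triangleq D^kMD^k,\qquad \rho_k\triangleq\rho(A^TM^kA).$$

A violated inequality of a consistent system has a nonzero row, so $\rho_k>0$ whenever $I_k\neq\varnothing$.

ALGORITHM 2. Choose any $x^0\in\mathbb R^n$. While $I_k\ne\varnothing$, choose $0<\alpha_k<2/\rho_k$ and set

$$x^{k+1}=x^k-\alpha_kA^TM^k(Ax^k-b). \tag{3}$$

THEOREM 2. *If $L\neq\varnothing$, then every infinite sequence produced by Algorithm 2 with*

$$\sum_{k=0}^\infty\alpha_k(2-\alpha_k\rho_k)=\infty \tag{4}$$

*converges to a point of $L$.*

Since $\rho_k$ depends only on $I_k$, it takes finitely many values. In terms of the *normalized steps* $\lambda_k\triangleq\alpha_k\rho_k$, condition (4) is therefore equivalent to $\sum\lambda_k(2-\lambda_k)=\infty$. Conditions of this form are familiar from the theory of Mann iterations; see Groetsch [6]. Condition (4) holds if $\varepsilon\leqslant\lambda_k\leqslant2-\varepsilon$ for some $\varepsilon>0$. It holds automatically if $\alpha_k$ is constant, or depends only on $I_k$.

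Theorem 2 of [3] is stated without (4). For a counterexample take the system $x\leqslant0$, $-x\leqslant0$, with $M$ the identity, $x^0=1$, and $\alpha_k=2^{-k-2}$. Then $\rho_k=1$ and $x^k=\prod_{j<k}(1-\alpha_j)\geqslant\frac12$, whereas $L=\{0\}$. The gap in [3] is the passage from its formula (23) to (25). The following result, proved in the Appendix, shows that no weaker condition on the normalized steps alone will do.

THEOREM 3. *Let $\lambda_k\in(0,2)$ and $\sum\lambda_k(2-\lambda_k)<\infty$. Then there are a consistent system, a positive definite diagonal matrix $M$, and a point $x^0$ for which Algorithm 2 with $\alpha_k=\lambda_k/\rho_k$ neither stops nor converges to a solution.*

## 4. CONVERGENCE

LEMMA 1. *Let $f:\mathbb R^n\to[0,\infty)$ be continuous with zero set $L\neq\varnothing$, and let $\gamma_k\geqslant0$ satisfy $\sum\gamma_k=\infty$. If*

$$\|x^{k+1}-z\|^2\leqslant\|x^k-z\|^2-\gamma_kf(x^k)\qquad\text{for all } z\in L,\ k\geqslant0, \tag{5}$$

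*then $x^k$ converges to a point of $L$.*

*Proof.* By (5), the sequence is bounded and $\sum\gamma_kf(x^k)<\infty$. Let $x^*$ minimize $f$ over the closure of $\{x^0,x^1,\dots\}$. Since $f(x^k)\geqslant f(x^*)$ and $\sum\gamma_k=\infty$, we have $f(x^*)=0$. Thus (5) applies with $z=x^*$, and $\|x^k-x^*\|$ is nonincreasing. Its infimum is 0, because $x^*$ lies in that closure. ■

*Proof of Theorem 2.* The function

$$f(x)\triangleq\langle M(Ax-b)_+,(Ax-b)_+\rangle$$

is continuous and nonnegative, with zero set $L$. Fix $k$ and put $s\triangleq Ax^k-b$ and $g\triangleq A^TM^ks$. Since $D^ks=s_+$, we have $M^ks=D^kMs_+\geqslant0$ and $\langle M^ks,s\rangle=f(x^k)$. Hence, for $z\in L$,

$$\langle g,x^k-z\rangle=\langle M^ks,Ax^k-Az\rangle\geqslant\langle M^ks,s\rangle=f(x^k). \tag{6}$$

The Cauchy–Schwarz inequality for the positive semidefinite matrix $M^k$ gives

$$\|g\|^4=\langle M^ks,Ag\rangle^2\leqslant\langle M^ks,s\rangle\langle M^kAg,Ag\rangle\leqslant f(x^k)\,\rho_k\|g\|^2, \tag{7}$$

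so $\|g\|^2\leqslant\rho_kf(x^k)$. As $x^{k+1}=x^k-\alpha_kg$, expanding the square yields

$$\|x^{k+1}-z\|^2\leqslant\|x^k-z\|^2-\alpha_k(2-\alpha_k\rho_k)f(x^k), \tag{8}$$

and Lemma 1 applies. ■

REMARK 1. Estimates (6) and (8) are (18) and (23) of [3], with the residual term recognized as a value of one continuous function. Combining two bounds such as (6) and (7) is the pattern of Polyak's analysis of the subgradient method [9]. Lemma 1 is a variant of the classical principle that a Fejér-monotone sequence with a cluster point in the target set converges; see Motzkin and Schoenberg [8] and [2].

The simplification consists of the steps that are no longer needed. After reaching (8), the proof in [3] shows that the violated residuals tend to zero. It then converts them into distances by a lemma on projections, and finishes with a theorem assembled from two lemmas of Gubin, Polyak, and Raik [7], which it does not prove. The choice of $x^*$ in Lemma 1 replaces all three stages, including the imported one, and it works under the sharp condition (4). In addition, the single line (7) replaces the factorization $M^k=W^TW$ and the comparison of the spectra of $WAA^TW^T$ and $A^TM^kA$.

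REMARK 2. The arguments based on averages of projections, or on nonexpansive maps, do not cover Theorem 2. Let $A$ be the $2\times2$ identity, $b=0$, and $M=\begin{pmatrix}2&1\\1&2\end{pmatrix}$. At the point $(1,t)$ the vector $g$ equals $(2,0)$ for $t\leqslant0$ and $(2+t,1+2t)$ for $t>0$. So the iteration is discontinuous even with a constant step. Our proof requires continuity only of $f$.

## 5. THE CENTROID ALGORITHM BY THE SAME LEMMA

In [3], Algorithm 1 is viewed as (3) with $M=\operatorname{diag}(m_i/\|a_i\|^2)$ and $\alpha_k=2/\mu_k$. This can give the excluded value $\alpha_k\rho_k=2$, as it does for $x\leqslant0$, $x\leqslant1$ at $x^k=2$. We avoid spectral radii by returning to the idea behind Cimmino's method [4]: a centroid of points of a ball lies strictly inside the ball unless the points coincide.

*Proof of Theorem 1.* If $x\notin L_i$, the boundary of $L_i$ is the perpendicular bisector of the distinct points $x$ and $R_i(x)$, so

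$$L_i=\{z\mid\|R_i(x)-z\|\leqslant\|x-z\|\}. \tag{9}$$

Put $R_0(x)\triangleq x$ and

$$f(x)\triangleq\max_{1\leqslant i\leqslant p}\ \min_{\substack{0\leqslant j\leqslant p\\ j\ne i}}\|R_i(x)-R_j(x)\|^2. \tag{10}$$

This function is continuous and vanishes on $L$. Suppose $x\notin L_i$. An equality $R_j(x)=R_i(x)$ forces $j\neq0$ and $x\notin L_j$. Then $L_j=L_i$ by (9), and so $j=i$. Hence $f(x)>0$, and the zero set of $f$ is $L$.

Fix $k$ and $z\in L$. For $i\in J_k$ write $y_i\triangleq R_i(x^k)$ and $w_i\triangleq m_i/\mu_k$. These weights sum to 1, and each is at least $m\triangleq\min_{i\in\mathcal P} m_i$. Expanding the squares gives the usual identity for the centroid (2):

$$\|x^{k+1}-z\|^2=\sum_{i\in J_k}w_i\|y_i-z\|^2-\sum_{\substack{i,j\in J_k\\ i<j}}w_iw_j\|y_i-y_j\|^2. \tag{11}$$

The first sum is at most $\|x^k-z\|^2$, because for each $i$ either $y_i=x^k$ or (9) applies. At $x=x^k$ the maximum in (10) is attained at some $i\in I_k$, since every other index gives zero with $j=0$. The set $J_k$ contains this $i$ and at least one other index, so the second sum in (11) is at least $m^2f(x^k)$. Lemma 1 applies with $\gamma_k=m^2$. ■

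## APPENDIX

This appendix shows that (4) is sharp. It is not used in the convergence proofs.

*Proof of Theorem 3.* Since the series converges, the number $N$ of indices $k$ with $\lambda_k=1$ is finite. Take $n=N+1$ and the system

$$x_j\leqslant0,\qquad -x_j\leqslant0,\qquad j=1,\dots,n,$$

so that $L=\{0\}$. Let $M$ be diagonal, with weight $2^j$ on both inequalities involving $x_j$, and let $x^0=(1,\dots,1)$.

The matrix $A^TM^kA$ is diagonal. Its $j$th entry is $2^j$ if $x_j^k\ne0$, and 0 otherwise. For $x^k\neq0$ let $t_k$ be the largest index of a nonzero coordinate. Then $\rho_k=2^{t_k}$ and

$$x_j^{k+1}=(1-\lambda_k2^{\,j-t_k})\,x_j^k .$$

The factor is positive for $j<t_k$. For $j=t_k$ it vanishes exactly when $\lambda_k=1$. By induction, the nonzero coordinates of $x^k$ are those with indices $1,\dots,t_k$, and $t_k$ drops by one when $\lambda_k=1$ and is otherwise unchanged.

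Since $t_0=N+1$, the algorithm never stops, and there is a $K$ such that $t_k=1$ and $\lambda_k\neq1$ for all $k\geqslant K$. Therefore

$$\lim_{k\to\infty}(x_1^k)^2=(x_1^K)^2\prod_{k\geqslant K}\bigl(1-\lambda_k(2-\lambda_k)\bigr)>0,$$

because every factor is positive and $\sum\lambda_k(2-\lambda_k)<\infty$. Thus $x^k$ does not tend to the only solution. ■
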